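# How Many Private Synthetic Studies Can Be Pooled? Sharp Rates for Synthetic Data with the Law of a Real Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic dataset can replace a confidential one in every analysis if its joint distribution is that of a real sample. In a meta analysis the discrepancies of the separate studies accumulate, so their exact size matters.

We determine this size for positive $\alpha$-Hölder densities in dimension $d$. An $\epsilon$-differentially private mechanism turns $n$ records into $m\le(1-\eta)n$ synthetic records. We prove that the smallest worst-case squared Hellinger distance between its output and $m$ independent real records is of order
$$\min\{1,\;mD_*^{-2\alpha/d}\},\qquad D_*=\min\{n\epsilon,\;n^2\epsilon^2/m\}.$$
There are no logarithmic factors. The error can be far smaller than the error with which the density can be estimated.

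It follows that $K$ studies can be replaced, for all analyses and with no asymptotic loss of sample size, if and only if $K=o\{(n\epsilon^2)^{2\alpha/d}/n\}$. When $K$ is of larger order, no private releases of any form allow every proportion to be estimated at the classical rate.

## 1 Introduction

Synthetic data offer a simple way to collaborate across institutions. Each site releases one dataset, and analysts later treat the releases as real data, for questions that nobody specified in advance.

Shen and Tian (2025) propose latent noise injection for this purpose. They map each record to a latent vector $z$ with a normalizing flow, replace $z$ by $\sqrt w\,z+\sqrt{1-w}\,Z$ with $Z$ standard Gaussian, and map back. They argue that pooling $K$ such datasets restores classical efficiency. Their theory leaves the central question open. Their efficiency results need $w\to1$, and their privacy parameter then diverges. Their meta analysis theorem also requires an accurate flow, smooth estimands, heterogeneous studies and $K=o(n)$. Moreover, pooling reduces variance but not bias, so a larger $K$ demands more from each site. How many studies can be pooled at a fixed privacy level, if each site uses the best possible method?

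Earlier work does not answer this. Private density estimation is well understood (Wasserman and Zhou, 2010; Lalanne and Gadat, 2024), but its error is at least $n^{-\alpha/(2\alpha+d)}$. Guarantees inherited from it do not cover even one study of full size. Sharp bounds for Lipschitz and smooth queries (Boedihardjo et al., 2024; Ding et al., 2026) and multi-purpose plug-in releases (Randrianarisoa et al., 2025) control classes of functionals, but not the joint law of the records. Awan and Cai (2020) construct efficient synthetic data in parametric models.

The closest work is on private sampling. Raskhodnikova et al. (2021) show that one record from an arbitrary distribution on $D$ symbols can be drawn with total variation error of order $D/(n\epsilon)$, and that this is optimal. Ghazi et al. (2023) treat Gaussian and product distributions, and Cheu and Nayak (2025) study several output records. To our knowledge, no sharp rate was known for a smoothness class, even for one output record.

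Our contributions are:

1. the minimax error of a private synthetic sample, up to constants, jointly in $n$, $m$ and $\epsilon$ (Theorems 1 and 2);
2. a sharp threshold for the number of studies that can be pooled, below which every analysis is preserved and above which some proportion is lost (Theorem 3);
3. the smallest possible bias of private synthetic data, $(n\epsilon)^{-\alpha/d}$, and the resulting threshold at the precision of a random effects analysis (Theorem 4).

Several ingredients have precedents. Localizing around a pilot estimate and passing to Gaussian summaries is standard in Le Cam theory (Nussbaum, 1996; Axelrod et al., 2024). Ghazi et al. (2023) use privacy noise as part of the sampling noise of a Gaussian. Repairing an approximate sampler by occasionally drawing from its residual comes from Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Our lower bound uses a hypercube, as in Acharya et al. (2021), and a variant of a comparison in Karwa and Vadhan (2018).

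Section 2 gives the setting, the method and the results. Section 3 discusses limitations. The proofs are in the Appendix.

## 2 Method

We first describe the latent model (Section 2.1) and the requirements on a release (Section 2.2). Section 2.3 contains the new results.

### 2.1 Normalizing Flows and the Latent Model

The inverse of a normalizing flow, followed by the Gaussian distribution function in each coordinate, maps the data space bijectively to the unit cube. We take the flow to be fixed independently of the protected records. Privacy and Hellinger distance are invariant under such a map, so we work on $[0,1]^d$.

Fix $\alpha>0$ and $B>1$. Let $\mathcal P$ be the set of distributions whose densities satisfy
$$p\ge 1/B,\qquad \|p\|_{C^\alpha}\le B.$$
Here $\|p\|_{C^\alpha}$ is the largest of the sup norms of the derivatives of order $0,\dots,\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of top order. A perfect flow would give $p\equiv1$. We do not require $p$ to approach $1$.

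### 2.2 Differential Privacy and Meta Analysis

**Definition 1** (Dwork et al., 2006). A mechanism $M$ is $(\epsilon,\delta)$-private if
$$\mathbb P\{M(\mathbf x)\in E\}\le e^\epsilon\,\mathbb P\{M(\mathbf x')\in E\}+\delta$$
for all events $E$ and all datasets $\mathbf x,\mathbf x'$ that differ in one record. It is $\epsilon$-private if $\delta=0$.

Privacy must hold for all datasets, whether or not the model is correct. Each site is trusted with its own records, and $0<\epsilon\le1$ throughout.

Write $MP^n$ for the law of the output when the input consists of $n$ independent draws from $P$. If $M$ returns $m$ records, its error is
$$\Delta(M)=\sup_{P\in\mathcal P}H^2(MP^n,P^m),\qquad H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .$$

In a meta analysis, site $i\le K$ holds $n$ records from $P_i\in\mathcal P$, and the sites act independently. Squared Hellinger distance is subadditive over products. Hence the $K$ synthetic studies are within total variation distance $\sqrt{K\Delta(M)}$ of $K$ real studies of size $m$. This bounds the change in the coverage of any interval and in the level and power of any test, including analyses chosen after looking at the releases.

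Fix $\eta\in(0,1)$. Positive constants $c,C$ depend only on $d,\alpha,B,\eta$ and may change from line to line.

### 2.3 Our Contribution

#### 2.3.1 Synthetic Data Generation

We inject noise into local summaries of the sample instead of into single records. Divide the cube into about $D_*$ cells. In each cell, $p$ is close to a polynomial. Let $t$ be the rescaled vector of its coefficients, measured from a pilot estimate.

A real sample of the output size has a standardized summary that is approximately $N(t,I)$. In a sample that is larger by a factor $1/w$, the summary is approximately $N(t/\sqrt w,I)$. The map
$$z\longmapsto\sqrt w\,z+\sqrt{1-w}\,Z$$
sends the second law to the first for every $t$. So the injection of Shen and Tian causes no distortion when $w$ is the ratio of the sample sizes.

This is not yet enough. When $\epsilon$ is fixed, a cell holds a bounded number of records on average, and the Gaussian approximation has an error that does not vanish. We cancel that error, to any fixed order in $t$, by treating a small random fraction of the cells differently.

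**Algorithm 1 (Cellwise Noise Injection with Repair).** The parameters $m',\beta$ and the cell size are specified in Section 4.2.

1. Draw three independent Poisson sample sizes with means $n_0,n_0,n_1$, where $n_0=\eta n/16$ and $n_1=(1-\eta/4)n$. Take disjoint *pilot*, *reserve* and *main* samples of these sizes. If there are too few records, return $m$ uniform points.
2. Compute a private piecewise polynomial estimate $\hat p$ from the pilot sample.
3. Select each cell for repair independently with probability $\beta$.
4. In each unselected cell, generate points from the main sample by noise injection (Lemma 2).
5. In each selected cell, draw two independent Poisson configurations with intensity $m'\hat p$. Keep one of them, chosen by a private coin computed from nearby reserve records (Lemma 3).
6. Put all generated points in random order. If there are at least $(1-\eta/2)m'$, return the first $m$. Otherwise return $m$ uniform points.

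Different coins use disjoint parts of the reserve sample. Where the coins need unusually many records, they share a larger cube. This sharing is what avoids logarithmic losses.

#### 2.3.2 Theoretical Properties of the Synthetic Sample

Put $D_*=\min\{n\epsilon,\;n^2\epsilon^2/m\}$.

**Theorem 1.** *For $1\le m\le(1-\eta)n$, there is an $\epsilon$-private mechanism that returns $m$ records and satisfies*
$$\Delta(M)\le C\,m\,D_*^{-2\alpha/d}.$$

For fixed $\epsilon$ and $m=\lfloor0.99n\rfloor$, the entire synthetic dataset is within total variation distance $O(n^{1/2-\alpha/d})$ of a real one. This is smaller than any given power of $1/n$ once $\alpha$ is large. By contrast, even a single proportion can only be estimated to within $n^{-1/2}$.

#### 2.3.3 The Cost of Privacy Protection for a Single Dataset

No mechanism does better, even under approximate privacy.

**Theorem 2.** *Let $1\le m\le n$ and $\delta\le c\,\epsilon\,(m/n)^{3/2}$. Every $(\epsilon,\delta)$-private mechanism that returns $m$ records satisfies*
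$$\Delta(M)\ge c\,\min\{1,\;m\,D_*^{-2\alpha/d}\}.$$

Some restriction on $\delta$ is needed, since publishing $m$ randomly chosen records is $(0,m/n)$-private. The two terms in $D_*$ reflect different obstacles. The term $n^2\epsilon^2/m$ comes from the limited information in any private release. The term $n\epsilon$ arises because the release must consist of records.

Neither the small loss of sample size nor the positivity assumption can be removed from Theorem 1.

**Proposition 1.** *Let $M$ be $\epsilon$-private.*

*(a) If $m=n$, then $\Delta(M)\ge c/n^2$, however large $\alpha$ is.*

*(b) Suppose that the condition $p\ge1/B$ is dropped, and that the enlarged class contains a density that vanishes on a cube. If $m\ge n/2$, then $\Delta(M)$ is bounded below by a positive constant independent of $n$.*

Thus a design with one synthetic record per real record has a limit that no smoothness can overcome. Giving up any fixed fraction of the records removes this limit.

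#### 2.3.4 Meta Analysis of Synthetic Studies

Let $n\to\infty$, allow $K,\epsilon,\delta$ to depend on $n$, and put
$$K_*=\frac{(n\epsilon^2)^{2\alpha/d}}{n}.$$

**Theorem 3.** *Assume that $\delta=o(\epsilon)$, which includes $\delta=0$.*

*(a) There are $(\epsilon,\delta)$-private mechanisms $M_1,\dots,M_K$, each returning $m=(1-o(1))n$ records, such that*
$$\sup_{P_1,\dots,P_K\in\mathcal P}\mathrm{TV}\Big(\bigotimes_{i\le K}M_iP_i^n,\ \bigotimes_{i\le K}P_i^m\Big)\to0$$
*if and only if $K/K_*\to0$.*

*(b) Suppose that $K/K_*\to\infty$, that all sites sample from the same $P$, and that each makes an $(\epsilon,\delta)$-private release of any form. For each Borel set $F$, let $\hat\theta_F$ be any estimator computed from the releases. Then, for every fixed $T>0$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P,\,F}\ \mathbb P\big\{|\hat\theta_F-P(F)|>T/\sqrt{Kn}\big\}\ge\tfrac12 .$$

For fixed $\epsilon$, the threshold is $K_*\asymp n^{2\alpha/d-1}$. It exceeds $n$ when $\alpha>d$. Part (a) allows any amount of heterogeneity between studies, including none. Part (b) applies even to an analyst who knows the mechanisms and corrects for them.

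A random effects analysis with fixed positive heterogeneity has precision $K^{-1/2}$ rather than $(Kn)^{-1/2}$. For averages of synthetic proportions, this weaker requirement has its own threshold. Let $\tilde P_i$ be the empirical distribution of the synthetic data at site $i$. These datasets may now have any size.

**Theorem 4.** *Let $n\epsilon\to\infty$. Over $\epsilon$-private mechanisms,*
$$\inf_M\ \sup_{P\in\mathcal P,\,F}|\mathbb E\tilde P(F)-P(F)|\asymp(n\epsilon)^{-\alpha/d}.$$
*There are $\epsilon$-private mechanisms with*
$$\sup_{P_1,\dots,P_K,\,F}\mathbb E\Big[\frac1K\sum_{i\le K}\{\tilde P_i(F)-P_i(F)\}\Big]^2=o(1/K)$$
*if and only if $K=o\{(n\epsilon)^{2\alpha/d}\}$.*

## 3 Discussion

Private synthetic data need not inherit the estimation error of a generative model. The flow only has to make the latent density smooth and bounded away from zero. The remaining error is the error of approximating that density at the finest resolution that privacy allows, and it determines how many studies can be combined.

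The results have limitations. Our constants are not optimized and grow quickly with $d$, $\alpha$ and $1/\eta$. We have not implemented Algorithm 1 and make no claim about its practical performance. Positivity of the latent density requires the flow to match the tails of the data up to constant factors. The sets in the lower bounds vary with $n$, so larger thresholds may hold for a fixed class of smooth estimands. Finally, we have not determined the optimal error when $n-m=o(n)$.

## 4 Appendix

### 4.1 Notation and Basic Lemmas

Let $\mathrm{PP}(\lambda)$ be the law of a Poisson process with intensity $\lambda$. For a cube $Q$, let $\Pi_Q$ be the projection in $L^2(Q)$ onto polynomials of degree less than $\alpha$. By scaling, its kernel is bounded by $C/|Q|$. Taylor's theorem then gives, for densities in $\mathcal P$,
$$\sup_Q|p-\Pi_Qp|\le C\,\mathrm{side}(Q)^\alpha. \tag{1}$$
Set
$$\gamma_1=\min\Big\{\frac12,\frac d{4\alpha}\Big\},\quad\gamma_2=\gamma_1\min\Big\{\alpha,\frac d4\Big\},\quad J=\Big\lceil\frac\alpha{\gamma_2}\Big\rceil,\quad w=\frac{1-\eta/2}{1-\eta/4}.$$

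Lemmas 1 and 2 concern one cell $I$ and a function $\hat p$ on it with $1/(2B)\le\hat p\le2B$. Put $\nu=\hat p\,dx/|I|$. Let $\phi=(\phi_1,\dots,\phi_s)$ be an orthonormal basis in $L^2(\nu)$ of the functions $g/\hat p$, where $g$ is a polynomial of degree less than $\alpha$. Equivalence of norms on polynomials gives $\sup|\phi|\le C$.

For large $k$ and bounded $f$, define input and target laws
$$\mathsf P_f=\mathrm{PP}\{(k/w)(1+f/\sqrt k)\nu\},\qquad\mathsf Q_f=\mathrm{PP}\{k(1+f/\sqrt k)\nu\}.$$
The density of $\mathsf Q_f$ with respect to $\mathsf Q_0$ is
$$L_f(y)=e^{-\sqrt k\int f\,d\nu}\prod_{z\in y}\{1+f(z)/\sqrt k\}.$$

Call $G(x,y)\ge0$ a *balanced kernel* if $\int G\,d\mathsf Q_0(y)=1$ for all $x$ and $\int G\,d\mathsf P_0(x)=1$ for all $y$. Given $x\sim\mathsf P_f$, draw $y$ from $G(x,y)\,d\mathsf Q_0(y)$. Then $y$ has density
$$T_f(y)=\int G(x,y)\,d\mathsf P_f(x).$$
A subscript $t\in\mathbb R^s$ stands for $f=t\cdot\phi$, and $\|\cdot\|_q$ is the norm of $L^q(\mathsf Q_0)$.

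**Lemma 1 (Likelihood bounds).** *Let $k\ge C$, $q\ge1$, and $\|f\|_\infty,\|f'\|_\infty\le1+\sup|\phi|$. Then*
$$\|1/L_f\|_q\le C_q,\qquad\|L_f-L_{f'}\|_q\le C_q\|f-f'\|_\infty .$$
*The Taylor coefficients of $t\mapsto L_t$ at $0$ of order at most $J$ have $L^q$ norm at most $C_q$. For $|t|\le1$, the remainder has $L^q$ norm at most $C_q|t|^{J+1}$. All bounds except the first also hold for $T$, with constants that do not depend on the balanced kernel.*

*Proof.* For complex $f$ with $\|f\|_\infty\le\sqrt k/2$ and any real $q$,
$$\int|L_f|^q\,d\mathsf Q_0=\exp\Big\{k\int\big(|1+f/\sqrt k|^q-1-q\,\mathrm{Re}f/\sqrt k\big)d\nu\Big\}\le e^{C_q\|f\|_\infty^2}.$$
Negative $q$ gives the first bound. Since $L_f(y)$ is entire in $f$, Cauchy's formula and Minkowski's inequality give the other bounds for $L$. The same argument applies to $d\mathsf P_f/d\mathsf P_0$.

The measure $G\,d\mathsf P_0\,d\mathsf Q_0$ has marginals $\mathsf P_0$ and $\mathsf Q_0$. Under it, $T_f(y)$ is the conditional expectation of $d\mathsf P_f/d\mathsf P_0$ given $y$. Conditional expectation is a linear contraction of $L^q$, so the bounds pass to $T$. ∎

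**Lemma 2 (Noise injection in a cell).** *For each $\beta>0$ there is $C_\beta$ such that, for $k\ge C_\beta$, some balanced kernel has the following properties.*

*(a) Adding or deleting a point of $x$ changes $\log G(x,y)$ by at most $C_\beta/\sqrt k$.*

*(b) Each Taylor coefficient of $L_t-T_t$ at $0$ of order at most $J$ has $L^2$ norm at most $\beta$.*

*Proof.* Put
$$U(x)=\frac w{\sqrt k}\Big(\sum_{z\in x}\phi(z)-\frac kw\int\phi\,d\nu\Big),\qquad S(y)=\frac1{\sqrt k}\Big(\sum_{z\in y}\phi(z)-k\int\phi\,d\nu\Big).$$
Limits below are as $k\to\infty$. They are uniform in $\hat p$ and $|t|\le1$ because $\phi$ is uniformly bounded. By the central limit theorem, in the bounded Lipschitz metric, $U$ tends to $N(t,wI)$ under $\mathsf P_t$ and $S$ tends to $N(0,I)$ under $\mathsf Q_0$. Expanding $\log L_t$ shows that $L_t-e^{t\cdot S-|t|^2/2}\to0$ in probability. Both terms are bounded in $L^2$, so this also holds in $L^1$.

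Let $\mathcal K(u,v)$ be the $N(u,(1-w)I)$ density at $v$ divided by the $N(0,I)$ density at $v$. Then
$$\mathbb E_{v\sim N(0,I)}\mathcal K(u,v)=1,\qquad\mathbb E_{u\sim N(t,wI)}\mathcal K(u,v)=e^{t\cdot v-|t|^2/2}. \tag{2}$$
Fix $\zeta\in(0,1)$. Choose a smooth, compactly supported $\chi:\mathbb R^s\to[0,1]$ whose mean is at least $1-\zeta$ under both $N(t,wI)$ and $N(t,I)$, for all $|t|\le1$. Define
$$G_0(x,y)=(1-\zeta)\chi(U)\chi(S)\mathcal K(U,S).$$
Let $g_1(x)=\int G_0\,d\mathsf Q_0$ and $g_2(y)=\int G_0\,d\mathsf P_0$, and let $\bar g$ be their common mean. The function $G_0$ is bounded and Lipschitz in $(U,S)$. So (2) gives $g_1,g_2\le1-\zeta/2$ everywhere, once $k$ is large. Hence
$$G=G_0+\frac{(1-g_1(x))(1-g_2(y))}{1-\bar g}$$
is a balanced kernel with $G\ge\zeta^2/4$. It depends on $x$ only through $U$, with a Lipschitz constant independent of $k$ and $y$. One point changes $U$ by at most $C/\sqrt k$. This proves (a), once $\zeta$ is chosen in terms of $\beta$.

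For (b), uniformly in $y$,
$$T_t(y)\ge(1-\zeta)\chi(S)\,\mathbb E_{u\sim N(t,wI)}\{\chi(u)\mathcal K(u,S)\}-o(1).$$
By (2), the main term on the right is at most $e^{t\cdot S-|t|^2/2}$. Its $\mathsf Q_0$-mean is at least $1-3\zeta-o(1)$. Therefore, for large $k$,
$$\|L_t-T_t\|_1=2\|(L_t-T_t)_+\|_1\le7\zeta .$$

Let $0<r\le1$. By Lemma 1, the degree $J$ Taylor polynomial of $L_t-T_t$ has $L^1$ norm at most $7\zeta+Cr^{J+1}$ on $|t|\le r$. Interpolation on a fixed grid scaled by $r$ bounds each coefficient in $L^1$ by $C(\zeta r^{-J}+r)$. Take $r=\zeta^{1/(J+1)}$. The coefficients are also bounded in $L^4$, independently of $\zeta$. By Hölder's inequality, their $L^2$ norms are at most $\beta$ when $\zeta$ is small enough. ∎

The repair step needs a statistic that is bounded, insensitive and very nearly unbiased. Clipping a linear statistic would cause too much bias, so we use characteristic functions.

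**Lemma 3 (A private coin).** *Let $Q$ be a cube, $k\ge1$, $0\le\hat p\le2B$, and let $\omega:Q\to\mathbb R^s$ be bounded by a constant. Put*
$$t'=\frac{\sqrt k}{|Q|}\int_Q\omega\,(p-\hat p).$$
*Let $\pi$ be a polynomial of degree at most $J$ with $\pi(0)=0$, whose absolute coefficients sum to at most $A$, where $A\ge1$. Suppose that we observe a Poisson process on $Q$ with intensity $Vp/|Q|$, where*
$$V=C_2A^2(k+\sqrt k/\epsilon)$$
*and $C_2$ is a suitable constant. Give its points independent uniform labels in $\{1,\dots,J^2\}$. There is a statistic $\hat\pi$, defined without reference to $p$, such that:*

*(a) $|\hat\pi|\le1/4$, and adding or deleting a labelled point changes $\hat\pi$ by at most $\epsilon/8$;*

*(b) if $\sqrt k\,\|p-\hat p\|_\infty\le\vartheta\le1$, then $|\mathbb E\hat\pi-\pi(t')|\le C(A\vartheta)^{J+1}$.*

*Proof.* The labels split the process into $J^2$ independent processes with intensity $vp/|Q|$, where $v=V/J^2$. Let $\Gamma=C_1A$, with $C_1$ chosen below, and put
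$$\psi_i=\arcsin(\Gamma\sqrt k\,\omega_i/v).$$
Use $1-\cos\psi_i\le\sin^2\psi_i$. If $C_2$ is large in terms of $C_1$, then $\psi_i$ is well defined, $|\psi_i|\le\epsilon$, and $2Bv(1-\cos\psi_i)\le1$.

For one of the processes $x$, set
$$Z_i=\exp\Big\{\mathrm i\sum_{z\in x}\psi_i(z)-\frac v{|Q|}\int_Q(e^{\mathrm i\psi_i}-1)\hat p\Big\}.$$
Then $|Z_i|\le e$, and one point changes $Z_i$ by at most $e\epsilon$. The exponential formula for Poisson processes gives $\mathbb EZ_i=e^{z_i}$, where
$$z_i=\frac v{|Q|}\int_Q(e^{\mathrm i\psi_i}-1)(p-\hat p).$$
Here $\mathrm{Im}\,z_i=\Gamma t_i'$ exactly. Under the hypothesis of (b), $|\mathrm{Re}\,z_i|\le\vartheta$ and $|t'|\le C\vartheta$.

From $J$ independent copies of $Z_i$, form the truncated logarithm
$$W_i=\mathrm{Im}\sum_{j=1}^J\frac{(-1)^{j+1}}j\prod_{l=1}^j(Z_i^{(l)}-1).$$
It is bounded by $C$ and has sensitivity at most $C\epsilon$, with $C$ depending only on $J$. If $\Gamma\vartheta\le c$, then
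$$|\mathbb EW_i-\Gamma t'_i|\le C(\Gamma\vartheta)^{J+1}. \tag{3}$$

The $J^2$ processes supply $J$ independent copies $W^{(1)},\dots,W^{(J)}$ of the vector $W$. Define $\hat\pi$ by replacing each monomial $t_{i_1}\cdots t_{i_j}$ of $\pi$ by $\prod_{l\le j}(W^{(l)}_{i_l}/\Gamma)$. Since $\pi$ has no constant term, $|\hat\pi|\le C/C_1$ and its sensitivity is at most $C\epsilon/C_1$. A large $C_1$ gives (a).

By independence, $\mathbb E\hat\pi=\pi(\mathbb EW/\Gamma)$. So (3) gives (b) when $\Gamma\vartheta\le c$. Otherwise $A\vartheta$ is bounded below, and (b) follows from $|\hat\pi|\le1/4$ and $|\pi(t')|\le CA\vartheta$. ∎

### 4.2 Proof of Theorem 1

**Step 1: Parameters.** We use a small constant $\beta_0\le1/2$ and a large constant $\Lambda$, both fixed in Step 4. There are two cases.

- If $2m\le\beta_0n$, set $m'=\max\{2m,\beta_0n\epsilon\}$ and $\beta=1$. The main sample is then unused.
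- Otherwise set $m'=(1-\eta/2)n=wn_1$ and $\beta=\beta_0$.

In both cases,
$$m\le(1-\eta/2)m',\qquad\beta_0n\epsilon\le m'\le n,\qquad m'\asymp\max\{m,n\epsilon\}.$$

Since $H^2\le2$, we may assume that $D_*$ exceeds a large constant and that $mD_*^{-2\alpha/d}\le1$. Otherwise a data-independent output suffices. The *cells* are the dyadic cubes of side $h$, where $h$ is the smallest power of $1/2$ with
$$h^{-d}\le n^2\epsilon^2/(\Lambda^2m').$$
Thus $h^{-d}\asymp D_*$. With $k=m'h^d$, we have
$$k\ge\Big(\frac{\Lambda m'}{n\epsilon}\Big)^2\ge\Lambda^2\beta_0^2,\qquad\frac{\sqrt k}{\epsilon nh^d}\le\frac1\Lambda,\qquad kh^{2\alpha}\le Ch^{\min\{2\alpha,d\}}. \tag{4}$$
For the last bound, note that $k\le C$ if $m\le n\epsilon$. Otherwise $kh^{2\alpha}\le Cmh^{2\alpha}h^d\le Ch^d$.

For the error analysis, we treat the three samples as independent Poisson processes with intensities $n_0p$, $n_0p$ and $n_1p$. Their mean sizes sum to $(1-\eta/8)n$, so this changes the output law by at most $e^{-cn}\le Ch^{2\alpha}$ in total variation.

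**Step 2: The pilot.** Let $\ell$ be a power of two with $\ell\asymp h^{-\gamma_1}$. Call the dyadic cubes of side $\ell h$ *blocks*. On each block $Q$, take a basis of the polynomials of degree less than $\alpha$ that is orthonormal for $dx/|Q|$. Sum each basis function over the pilot records in $Q$, add independent Laplace noise of scale $C/\epsilon$, and divide by $n_0|Q|$. Use the results as the coefficients of $\hat p$. The vector of all sums has bounded $\ell_1$ sensitivity, so $\hat p$ is $\epsilon$-private.

Let $u\ge1$. By (1), Bernstein's inequality and the Laplace tail, with probability at least $1-Ch^{-d}e^{-u}$,
$$\|p-\hat p\|_\infty\le C(\ell h)^\alpha+Cu\big\{(n\ell^dh^d)^{-1/2}+(\epsilon n\ell^dh^d)^{-1}\big\}.$$
Take $u=\ell^{d/4}$ and use (4). Outside an event of probability at most $Ch^{2\alpha}$,
$$\sqrt k\,\|p-\hat p\|_\infty\le\vartheta:=Ch^{\gamma_2},\qquad\text{and}\quad\vartheta^{J+1}\le Ch^\alpha. \tag{5}$$
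On any block where $\hat p$ leaves $[1/(2B),2B]$, the mechanism replaces it by $1$. This does not happen under (5). From now on we condition on the pilot, and we assume (5) in all error bounds.

In a cell $I$, use the notation of Section 4.1 and put $f^*=\sqrt k(p-\hat p)/\hat p$. The restriction of $\mathrm{PP}(m'p)$ to $I$ is $\mathsf Q_{f^*}$. When the main sample is used, its restriction has law $\mathsf P_{f^*}$.

For a dyadic cube $Q$ that contains $I$ and lies in a block, define $t^Q$ by
$$t^Q\cdot\phi=\sqrt k\,\Pi_Q(p-\hat p)/\hat p\quad\text{on }I.$$
Then $t^Q$ has the form required in Lemma 3, with
$$\omega_i=\frac{|Q|}{|I|}\,\Pi_Q(\phi_i1_I).$$
The kernel bound for $\Pi_Q$ shows that $\omega$ is bounded. Since $\hat p$ is a polynomial on $Q$, (1) gives
$$|t^Q|\le C\vartheta,\qquad\|f^*-t^I\!\cdot\phi\|_\infty\le C\sqrt k\,h^\alpha,\qquad|t^Q-t^I|\le C\sqrt k\,\mathrm{side}(Q)^\alpha. \tag{6}$$

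**Step 3: The ideal repair.** Unselected cells use the kernel of Lemma 2 with parameter $\beta_0$. Define the residual
$$R_t=T_t+(L_t-T_t)/\beta,\qquad\text{so that}\quad(1-\beta)T_t+\beta R_t=L_t .$$
If $\beta=1$, this means $R_t=L_t$. We have $R_0=1$ and $\int R_t\,d\mathsf Q_0=1$. Hence its Taylor polynomial has the form
$$R^J_t(y)=1+\sum_{1\le|\mu|\le J}r_\mu(y)t^\mu,\qquad\int r_\mu\,d\mathsf Q_0=0 .$$

For independent candidates $y,y'\sim\mathsf Q_0$, put
$$\pi(t)=\tfrac12\{R^J_t(y)-R^J_t(y')\},\qquad A=1+\sum_\mu\{|r_\mu(y)|+|r_\mu(y')|\}.$$
Lemmas 1 and 2(b) give
$$\mathbb EA^2\le C_0, \tag{7}$$
where $C_0$ does not depend on $\beta_0$ or $\Lambda$. Every higher moment of $A$ is bounded by a constant that may depend on $\beta_0$.

Let $[\cdot]$ denote clipping to $[-1/4,1/4]$. The *ideal process* keeps $y$ with probability $1/2+[\pi(t^I)]$, and keeps $y'$ otherwise. It is used only in the analysis. By antisymmetry, the kept configuration has density
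$$1+2\,\mathbb E_{y'}[\pi(t^I)].$$
Without clipping, this would equal $R^J_{t^I}(y)$. The clipping error satisfies
$$|\pi(t^I)-[\pi(t^I)]|\le4^J|\pi(t^I)|^{J+1}\le C(A\vartheta)^{J+1}.$$

Let $\tilde L$ be the density of the ideal process in the cell, averaged over whether the cell is selected. Up to this clipping error, $\tilde L=(1-\beta)T_{f^*}+\beta R^J_{t^I}$. By Lemma 1, (5) and (6),
$$\|\tilde L-L_{f^*}\|_4\le C(\sqrt k\,h^\alpha+\vartheta^{J+1})\le C\sqrt k\,h^\alpha .$$
Its $\chi^2$ divergence from $\mathsf Q_{f^*}$ is therefore at most
$$\|\tilde L-L_{f^*}\|_4^2\,\|1/L_{f^*}\|_2\le Ckh^{2\alpha}.$$
The $h^{-d}$ cells of the ideal process are independent, so
$$\log\{1+\chi^2(\text{ideal}\,\|\,\mathrm{PP}(m'p))\}\le Cm'h^{2\alpha}. \tag{8}$$

**Step 4: Allocating the reserve.** For a selected cell, let $V_I=C_2A^2(k+\sqrt k/\epsilon)$, and define its *load* as
$$\lambda_I=V_I/(n_0h^d).$$
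Unselected cells have load zero. Given the pilot, the loads are independent and do not involve the reserve or main samples. By (4) and (7),
$$\mathbb E\lambda_I\le C_3\,\beta\,(m'/n+1/\Lambda),$$
where $C_3$ does not depend on $\beta_0$ or $\Lambda$.

Fix $\beta_0=\min\{1/2,1/(4C_3)\}$. Then fix $\Lambda\ge1/\beta_0$ so large that Lemmas 1 and 2 apply and, in the second case of Step 1, $C_{\beta_0}/\sqrt k\le\epsilon/2$. This is possible by (4), which gives $k\ge\Lambda^2/(4\epsilon^2)$ in that case.

In both cases $\mathbb E\lambda_I\le1/2$, and every moment of $\lambda_I$ is bounded. Call a dyadic cube *overloaded* if the average load of its cells exceeds $1$. By the inequalities of Rosenthal and Markov, for each $q\ge2$ and each cube of side $2^jh$,
$$\mathbb P(\text{the cube is overloaded})\le C_q2^{-jdq/2}. \tag{9}$$

In an overloaded block, use fair coins. By (9) with $q$ large, this happens to a given block with probability at most $Ch^{2\alpha}$.

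In every other block, apply a Calderón–Zygmund stopping rule. Starting from the block, split a cube into its dyadic children whenever it is larger than a cell and no child is overloaded. The final cubes partition the block, and none of them is overloaded.

Let $Q_I$ be the final cube containing $I$, and write its side as $2^{j_I}h$. Set $j_I=0$ in overloaded blocks. If $j_I=j\ge1$, then one of $2^d$ specified cubes of side $2^{j-1}h$ is overloaded. So (9), with $q$ large, gives
$$\mathbb E\,2^{4\alpha j_I}\le C. \tag{10}$$

Give each reserve record an independent uniform mark in $[0,1]$, as well as the label needed in Lemma 3. Within a final cube $Q$, assign to its cells disjoint intervals of marks of lengths $\lambda_I|I|/|Q|$. These lengths sum to at most $1$. Cell $I$ receives all reserve records in $Q_I$ whose marks lie in its interval.

Given the selections and candidates, the cells thus receive independent Poisson processes, with intensities $V_Ip/|Q_I|$ on $Q_I$. Each selected cell computes $\hat\pi$ from Lemma 3 and keeps $y$ with probability $1/2+\hat\pi$. This completes the definition of the mechanism.

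**Step 5: Privacy.** Fix the sample split, marks, labels and selections, none of which depends on the records. If a pilot record is changed, the output is a post-processing of the $\epsilon$-private pilot.

Otherwise, condition also on the pilot and the candidates. A change of one record is a deletion followed by an insertion. Each of these affects at most one cell's kernel or one coin. It changes the log density of the kernel by at most $\epsilon/2$, by Lemma 2(a). It changes the log probabilities of a coin by at most $4\cdot\epsilon/8$, by Lemma 3(a). So the mechanism is $\epsilon$-private on all datasets.

**Step 6: Error of the Poisson output.** Given the selections and candidates, the actual coins are independent, and so are the ideal coins. All their success probabilities lie in $[1/4,3/4]$. Outside overloaded blocks, Lemma 3(b) and (6) show that the two success probabilities in cell $I$ differ by at most
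$$C(A\vartheta)^{J+1}+CA\sqrt k\,(2^{j_I}h)^\alpha .$$
By (5), (10) and the Cauchy–Schwarz inequality, the mean square difference is at most $Ckh^{2\alpha}$. This bound also absorbs the contribution of overloaded blocks. The chain rule and data processing give
$$\mathrm{KL}(\text{actual}\,\|\,\text{ideal})\le Cm'h^{2\alpha}.$$

We use the entropy inequality $\mathbb E_{\mathsf A}g\le\mathrm{KL}(\mathsf A\|\mathsf B)+\log\mathbb E_{\mathsf B}e^g$. With $g=\log(d\mathsf B/d\mathsf C)$, it yields
$$\mathrm{KL}(\mathsf A\|\mathsf C)\le2\,\mathrm{KL}(\mathsf A\|\mathsf B)+\log\{1+\chi^2(\mathsf B\|\mathsf C)\}.$$
Together with (8), this gives
$$\mathcal E:=\mathrm{KL}(\text{actual}\,\|\,\mathrm{PP}(m'p))\le Cm'h^{2\alpha}.$$

**Step 7: Returning $m$ records.** Let $N$ be the number of generated points, and let $m_1=(1-\eta/2)m'\ge m$. Under $\mathrm{PP}(m'p)$, the event $\{N<m_1\}$ has probability at most $e^{-cm'}$. The entropy inequality with $g=(cm'/2)1\{N<m_1\}$ gives
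$$\mathbb P(N<m_1)\le C(\mathcal E+e^{-cm'/2})/m'\le Ch^{2\alpha},$$
where we used $m'\ge h^{-d}$.

Given $N$, the randomly ordered points have an exchangeable law $\mathsf R_N$. The chain rule gives $\mathbb E\,\mathrm{KL}(\mathsf R_N\|P^N)\le\mathcal E$. Relative entropy with respect to a product is superadditive over disjoint groups of coordinates. For $N\ge m_1$, the first $m$ points therefore have relative entropy from $P^m$ at most
$$\frac{\mathrm{KL}(\mathsf R_N\|P^N)}{\lfloor N/m\rfloor}\le\frac{2m}{m_1}\,\mathrm{KL}(\mathsf R_N\|P^N).$$
Now use $H^2\le\mathrm{KL}$ and the convexity of $H^2$, and add the exceptional events of Steps 1 and 2. We obtain
$$H^2(MP^n,P^m)\le Cmh^{2\alpha}\le CmD_*^{-2\alpha/d}.\qquad∎$$

### 4.3 Proof of Theorem 2

Fix a smooth $\psi\not\equiv0$ supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Let $D$ be the $d$th power of a positive integer. Divide the unit cube into $D$ equal cubes $I_j$, and let $\psi_j$ be the copy of $\psi$ on $I_j$, with the same height. For $\sigma\in\{\pm1\}^D$, put
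$$g_\sigma=\sum_j\sigma_j\psi_j,\qquad p_\sigma=1+ag_\sigma .$$
There is $c_0\le1/2$ such that $P_\sigma\in\mathcal P$ whenever $0<a\le c_0D^{-\alpha/d}$.

Let $u_\sigma$ be the square root of the density of $MP_\sigma^n$ with respect to a common dominating measure, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Write $\sigma^{(j)}$ for $\sigma$ with its $j$th sign reversed.

**Lemma 4.** *Let $M$ be $(\epsilon,\delta)$-private, with any output space, and suppose that $b:=2an\epsilon/D\le1$. For every event $E$,*
$$\|(u_\sigma-u_{\sigma^{(j)}})1_E\|^2\le Cb^2\,MP^n_\sigma(E)+Ca^2\,\frac nD\,\delta^{2/3}\Big(1+\frac nD\Big)^{1/3}.$$
*If $\delta=0$, the two output laws are within a factor $e^b$ of each other.*

*Proof.* Let $p_t=(1-t)p_\sigma+tp_{\sigma^{(j)}}$ and $v=(p_{\sigma^{(j)}}-p_\sigma)/p_t$. The function $v$ is supported on $I_j$. Under $p_t$ it satisfies
$$\mathbb Ev=0,\qquad\mathbb E|v|\le2a/D,\qquad|v|\le4a.$$
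The score of the output $Y$ along this path is $\xi=\mathbb E\{\sum_iv(X_i)\mid Y\}$.

For an output event $E'$, privacy bounds the oscillation of $x\mapsto\mathbb P(E'\mid X_i=x)$ by $2\epsilon\,\mathbb P(E')+\delta$. Hence
$$|\mathbb E\,\xi1_{E'}|\le b\,\mathbb P(E')+an\delta/D .$$
Apply this to $\{\xi>b\}$ and $\{\xi<-b\}$. The excess $\xi^+=(|\xi|-b)_+$ then satisfies $\mathbb E\xi^+\le2an\delta/D$. If $\delta=0$, this means $|\xi|\le b$, and integration over $t$ gives the last claim.

By Jensen's inequality,
$$\mathbb E(\xi^+)^4\le\mathbb E\Big\{\sum_iv(X_i)\Big\}^4\le Ca^4\,\frac nD\Big(1+\frac nD\Big).$$
Hölder's inequality gives
$$\mathbb E(\xi^+)^2\le(\mathbb E\xi^+)^{2/3}\{\mathbb E(\xi^+)^4\}^{1/3}\le\rho^2:=Ca^2\,\frac nD\,\delta^{2/3}\Big(1+\frac nD\Big)^{1/3}.$$
The root density along the path satisfies $\dot u_t=\xi u_t/2$. So $\|\dot u_t1_E\|\le(b\|u_t1_E\|+\rho)/2$. Gronwall's inequality and $b\le1$ give
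$$\|(u_1-u_0)1_E\|\le C(b\|u_01_E\|+\rho).\qquad∎$$

To prove the theorem, let $D$ be the smallest $d$th power with $D\ge C_4D_*$, where $C_4$ is a large constant. Let
$$a=c_0\min\{D^{-\alpha/d},m^{-1/2}\}.$$
Considering the two possible values of $D_*$ separately gives
$$\min\{m,D\}\,n^2\epsilon^2/D^2\le m/C_4. \tag{11}$$
In particular, $b^2\le4ma^2/C_4\le1$. Also $D\ge n\epsilon^2$, so $1+n/D\le2/\epsilon^2$.

Let $v_\sigma$ be the root density of $P_\sigma^m$. With $\sigma$ uniform, put $\hat u_j=\mathbb E_\sigma\sigma_ju_\sigma$ and $\hat v_j=\mathbb E_\sigma\sigma_jv_\sigma$. Let $E_j$ be the event that some output record lies in $I_j$. Outside $E_j$, the function $v_\sigma$ does not depend on $\sigma_j$, so $\hat v_j=\hat v_j1_{E_j}$. By Bessel's inequality and the triangle inequality,
$$\sqrt{\Delta(M)}\ge\Big(\sum_j\|\hat v_j\|^2\Big)^{1/2}-\Big(\sum_j\|\hat u_j1_{E_j}\|^2\Big)^{1/2}. \tag{12}$$

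For the first sum, put $\tau=\int_{I_j}(1-\sqrt{1-a^2\psi_j^2})$, so that $ca^2\le\tau D\le a^2$. Then
$$\langle v_\sigma,v_{\sigma'}\rangle=\Big(1-\frac{\tau D}2+\frac\tau2\sum_l\sigma_l\sigma_l'\Big)^m .$$
Multiply by $\sigma_j\sigma_j'$, expand, and average over independent $\sigma,\sigma'$. Every term is nonnegative. Keeping only the linear term and using $ma^2\le1$, we get
$$\|\hat v_j\|^2\ge\frac{m\tau}2\Big(1-\frac{\tau D}2\Big)^{m-1}\ge\frac{m\tau}4 .$$
So the first sum is at least $c_1ma^2$, where $c_1$ depends only on $\psi$.

For the second sum, $\|\hat u_j1_{E_j}\|^2\le\frac14\mathbb E_\sigma\|(u_\sigma-u_{\sigma^{(j)}})1_{E_j}\|^2$. At most $\min\{m,D\}$ of the events $E_j$ occur at once. Lemma 4 and (11) give
$$\sum_j\|\hat u_j1_{E_j}\|^2\le Ca^2\{m/C_4+n(\delta/\epsilon)^{2/3}\}.$$
This is at most $c_1ma^2/4$ if $C_4$ is large and the constant in the hypothesis on $\delta$ is small. By (12),
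$$\Delta(M)\ge c_1ma^2/4\ge c\min\{1,mD_*^{-2\alpha/d}\}.\qquad∎$$

### 4.4 Proof of Theorem 3

**(a)** Suppose that $K/K_*\to0$. Since $D_*\ge n\epsilon^2$, Theorem 1 with $m=\lfloor(1-\eta)n\rfloor$ gives $K\Delta(M)\le C(\eta)K/K_*$. Let $\eta\to0$ slowly enough that this bound still tends to zero.

Conversely, keep only the first $\lfloor n/2\rfloor$ records of each release. By Theorem 2, each site has a distribution $P_i$ at which its squared Hellinger error is at least $c\min\{1,1/K_*\}$. The Hellinger affinity of the two product laws is then at most
$$\exp(-cK\min\{1,1/K_*\}).$$
Convergence in total variation forces this affinity to tend to $1$. Since $K\ge1$, it follows that $K/K_*\to0$.

**(b)** Put $T'=3T/\int|\psi|$ and $a=T'/\sqrt{Kn}$. Let $D$ be the largest $d$th power with $a\le c_0D^{-\alpha/d}$. For fixed $T$, we have $D\asymp(Kn)^{d/(2\alpha)}$. Hence $n\epsilon^2/D\to0$ and $b\to0$.

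Expanding a Hilbert-valued function on the hypercube in Walsh functions gives Enflo's inequality,
$$\mathbb E_\sigma\|u_\sigma-u_{-\sigma}\|^2\le\sum_j\mathbb E_\sigma\|u_\sigma-u_{\sigma^{(j)}}\|^2 .$$
Apply it at each site, together with Lemma 4 for the whole output space. This gives
$$\mathbb E_\sigma\sum_{i\le K}H^2(M_iP_\sigma^n,M_iP_{-\sigma}^n)\le CT'^2\Big\{\frac{n\epsilon^2}D+\delta^{2/3}\Big(1+\frac nD\Big)^{1/3}\Big\}\to0 .$$
So for some $\sigma$, the joint laws of all releases under $P_\sigma$ and $P_{-\sigma}$ have total variation distance tending to zero.

For $F=\{g_\sigma>0\}$,
$$P_\sigma(F)-P_{-\sigma}(F)=a\int|\psi|=3T/\sqrt{Kn}.$$
An estimate cannot be within $T/\sqrt{Kn}$ of both values. The two failure probabilities therefore sum to at least $1-o(1)$. ∎

### 4.5 Proof of Theorem 4

For the upper bounds, run Algorithm 1 with $\eta=1/2$ and $m=\lfloor\beta_0n\epsilon/2\rfloor$. For this and every smaller output size, $m'=\beta_0n\epsilon$. These mechanisms differ only in how many records they return. By Theorem 1 and exchangeability, each record and each pair of records is within total variation distance $C(n\epsilon)^{-\alpha/d}$ of $P$ and $P^2$, respectively. Thus
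$$|\mathbb E\tilde P(F)-P(F)|\le C(n\epsilon)^{-\alpha/d},\qquad\mathrm{Var}\,\tilde P(F)\le1/m+C(n\epsilon)^{-\alpha/d}=o(1).$$
The mean squared error of the average over sites is at most $C(n\epsilon)^{-2\alpha/d}+o(1/K)$.

For the lower bounds, consider the mechanism that picks one of the sites' mechanisms uniformly, runs it, and returns one random synthetic record. It is $\epsilon$-private. Its output law under $P_\sigma$ is $Q_\sigma=K^{-1}\sum_i\mathbb E\tilde P_i$, where every site samples from $P_\sigma$.

Let $D$ be the smallest $d$th power with $D\ge C_4n\epsilon$, and let $a=c_0D^{-\alpha/d}$. By the last claim of Lemma 4,
$$\mathbb E_\sigma\int g_\sigma\,dQ_\sigma=\frac12\sum_j\mathbb E_\sigma\,\sigma_j\int\psi_j\,d(Q_\sigma-Q_{\sigma^{(j)}})\le b\sum_j\mathbb E_\sigma Q_\sigma(I_j)\le\frac{2a}{C_4}.$$
On the other hand, $\int g_\sigma\,dP_\sigma=a\int\psi^2$. For large $C_4$, some $\sigma$ therefore has
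$$\mathrm{TV}(Q_\sigma,P_\sigma)\ge ca\ge c(n\epsilon)^{-\alpha/d}.$$
With $K=1$, this is the bias bound. For general $K$, the mean squared error is at least the squared bias, which gives the necessity of $K=o\{(n\epsilon)^{2\alpha/d}\}$. ∎

### 4.6 Proof of Proposition 1

**(a)** Let $P_0$ be uniform and $p_1=1+c_0\psi/\sqrt n$. Work under $P_0$, and let $\mathcal G$ be generated by the output $Y$ and by $X_2,\dots,X_n$. By privacy, the conditional density of $X_1$ given $\mathcal G$ is at least $e^{-1}$. So the conditional variance of $\sqrt{p_1(X_1)}$ is at least $c/n$, and
$$\sqrt{\mathbb E\{p_1(X_1)\mid\mathcal G\}}\ge\mathbb E\{\sqrt{p_1(X_1)}\mid\mathcal G\}+c/n .$$
Let $L=\prod_ip_1(X_i)$. Since $\mathbb E\prod_{i\ge2}\sqrt{p_1(X_i)}\ge c$, Jensen's inequality gives
$$\mathbb E\sqrt{\mathbb E(L\mid Y)}\ge\mathbb E\sqrt{\mathbb E(L\mid\mathcal G)}\ge\mathbb E\sqrt L+c/n .$$
The left side is the Hellinger affinity of the two output laws, and $\mathbb E\sqrt L$ is that of the two input laws. By the triangle inequality,
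$$2\sqrt{\Delta(M)}\ge H(P_0^n,P_1^n)-H(MP_0^n,MP_1^n)\ge c/n .$$

**(b)** Let $p_0$ vanish on a cube $F$, and let $p_1=(1-1/n)p_0+1/n$. Both belong to the enlarged class. Changing the law of one record at a time gives
$$MP_1^n\le\{1+(e^\epsilon-1)/n\}^n\,MP_0^n\le e^2\,MP_0^n .$$
The event that some output record lies in $F$ has probability $0$ under $P_0^m$, and at least $1-e^{-|F|/2}$ under $P_1^m$. Hence
$$(1+e^2)\sqrt{\Delta(M)}\ge1-e^{-|F|/2}.\qquad∎$$
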